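\documentclass[11pt,reqno]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\W}{\mathsf{W}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Van}{Van}

\title{Global convergence of the Expectation Maximization algorithm for empirical Bayes models without log-concavity}
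\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Expectation Maximization (EM) algorithm for the classical empirical Bayes model: each observation comes from a one-parameter exponential family, whose natural parameter is drawn from a parametric prior. For log-polynomial, log-spline, normal, gamma and beta priors, we show that the population likelihood has only one stationary point. On a compact latent interval we prove a gradient inequality valid on the whole parameter space. It implies that every root of the likelihood equations satisfies an oracle inequality with remainder of order $1/n$. For log-polynomial priors of any degree on such an interval we then prove that, with high probability, unmodified EM converges from every initial value. If the model is well specified, it converges exponentially fast to the maximum likelihood estimate. We obtain a similar result for the logistic-normal and Poisson-lognormal models. These models also satisfy the extended log-Sobolev inequality on compact parameter sets, with a constant independent of $n$.
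\end{abstract}

\section{Introduction}

\subsection{The EM algorithm in empirical Bayes models}

Suppose that observations $Y_1,\dots,Y_n$ are modelled independently by
\begin{equation}\label{eq:model}
X_i\sim\mu_\theta(dx):=e^{\langle\theta,S(x)\rangle-A(\theta)}\beta(dx),\qquad Y_i\mid X_i=x\ \sim\ h_x(y)\nu(dy),
\end{equation}
where $h_x(y):=e^{xy-\psi(x)}$. The latent variables take values in an interval $\X\subset\R$, and $\theta$ ranges over the interior $\Theta\subset\R^d$ of the domain of $A$. The measures $\beta$ and $\nu$ are known, and $A$ and $\psi$ are the log-normalizing constants. This is a parametric version of the empirical Bayes problem of \citet{Robbins1956}. It contains the $g$-models of \citet{Efron2016} for normal, Poisson and binomial data, and balanced random-intercept models with canonical link.

For a signed measure $m$ on $\X$, put $p_m(y):=\int h_x(y)m(dx)$. If $G$ is a probability measure, $P_G$ is the law with $\nu$-density $p_G$, and we abbreviate $p_{\mu_\theta},P_{\mu_\theta}$ to $p_\theta,P_\theta$. The marginal log-likelihood of a data distribution $P$ is
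\[
L_P(\theta):=\int\log p_\theta(y)\,P(dy).
\]
We are mainly interested in the empirical distribution $P=P_n$, for which we write $L_n$. Throughout, $\theta_\star$ denotes a true parameter and $\hat\theta$ a maximum likelihood estimate.

The EM algorithm \citep{Dempster1977} is the natural way to maximize $L_n$. \citet{Caprio2025a} showed that EM converges globally and exponentially fast when a smooth model satisfies an extended log-Sobolev inequality. They verified the inequality for strongly log-concave hierarchical models and certain perturbations of these, and noted that many applications lie outside this class. Model \eqref{eq:model} is one of them. For example, if $\X$ is compact then $L_n$ is bounded on $\R^d$, so it is not concave unless it is constant. We ask whether EM converges globally nonetheless, and obtain the following answers.
\begin{enumerate}
\item For the prior families listed in Section \ref{sec:signs}, $\theta_\star$ is the only stationary point of the population likelihood (Theorem \ref{thm:unique}).
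\item If $\X$ is compact, a gradient inequality holds on all of $\R^d$, with constants that do not depend on $S$, $\beta$ or the truth (Theorem \ref{thm:gradient}). Every stationary point of $L_n$ therefore satisfies an oracle inequality, even under misspecification (Corollary \ref{cor:oracle}).
\item For log-polynomial priors of any degree on a compact interval, EM converges from every initial value (Theorem \ref{thm:global}). In the well-specified case it reaches $\hat\theta$ at an exponential rate (Corollary \ref{cor:rate}). Theorem \ref{thm:normal} treats normal random effects.
\item The models in item 3 satisfy the extended log-Sobolev inequality on every compact parameter set, uniformly in $n$ (Theorem \ref{thm:xlsi}).
\end{enumerate}
We impose no separation or signal-to-noise condition, and no upper bound on the fraction of missing information. The latent variables must be scalar, and all observations must share the same $\nu$.

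\subsection{Relevant literature}

The classical theory shows that limit points of EM are stationary \citep{Wu1983}. It does not say that limit points exist, or which ones occur. \citet{Balakrishnan2017} give finite-sample rates from a start near the truth. \citet{Kunstner2021} give rates of approach to stationarity in exponential families. The global rates of \citet{Caprio2025a} rest on the free energy of \citet{Neal1998} and on the inequality introduced by \citet{Caprio2025b}.

Without concavity, global results have mostly concerned finite mixtures. Two-component Gaussian mixtures are treated by \citet{Xu2016}, \citet{Daskalakis2017} and \citet{WuZhou2021}, while \citet{Jin2016} exhibit bad local maxima with three equally weighted components. The work closest in subject to ours is a recent preprint on univariate Gaussian mixtures with free weights \citep{Preprint2026}. In all of these the prior is finitely supported. We know of no earlier global theorem for the continuous, non-conjugate priors considered here.

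Our starting tool is classical: exponential kernels do not increase the number of sign changes \citep{Karlin1968}. Lemmas \ref{lem:zeros} and \ref{lem:match} are standard facts about Chebyshev systems \citep{KarlinStudden1966}, proved here for convenience. \citet{Levin1977} used sign changes to prove that a one-parameter compound multinomial likelihood is unimodal. \citet{Shaked1980}, \citet{Lindsay1983} and \citet{LindsayRoeder1992} applied them to mixtures and their gradient functions, and Lemma \ref{lem:critical} follows that tradition. The main new steps are the uniform gradient inequality and the proof that EM cannot collapse onto a degenerate prior.

\subsection{A sign-change analysis of the EM algorithm}\label{sec:signs}

By Fisher's identity,
\begin{equation}\label{eq:fisher}
\nabla L_P(\theta)=\int E_\theta\{S(X)\mid Y=y\}\,P(dy)-\nabla A(\theta).
\end{equation}
We call $\theta$ \emph{stationary} for $P$ if the right-hand side exists and vanishes. The EM algorithm takes the following form.

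\begin{algo}\label{alg:em}
EM. Inputs: data distribution $P$, initial value $\theta_0$.
\begin{tabbing}
\qquad For $k\ge0$\\
\qquad\qquad E-step: compute $\eta_k=\int E_{\theta_k}\{S(X)\mid Y=y\}\,P(dy)$\\
\qquad\qquad M-step: solve $\nabla A(\theta_{k+1})=\eta_k$
\end{tabbing}
\end{algo}

Write $\mu_k:=\mu_{\theta_k}$. The M-step increases the EM surrogate by exactly $\KL(\mu_{k+1}\|\mu_k)$, so
\begin{equation}\label{eq:ascent}
\nabla A(\theta_{k+1})=\nabla A(\theta_k)+\nabla L_P(\theta_k),\qquad L_P(\theta_{k+1})-L_P(\theta_k)\ge\KL(\mu_{k+1}\|\mu_k).
\end{equation}

\begin{definition}[Sign changes]
A signed measure $m$ on $\R$ has at most $j$ sign changes if $qm\ge0$ for some non-zero polynomial $q$ of degree at most $j$ whose roots are real.
\end{definition}

Let $\V$ be the linear span of $1,S_1,\dots,S_d$.

\begin{assumption}\label{ass:model}
(i) $\psi$ is finite on $\R$, and $\nu$ has at least $d+1$ support points. (ii) $S$ is continuous. For every non-trivial linear combination $v$ of $1,S_1,\dots,S_d$, the measure $v\beta$ is non-zero and has at most $d$ sign changes.
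\end{assumption}

Part (i) covers normal and Poisson observations, and binomial observations with at least $d$ trials. By Rolle's theorem, the sign condition in (ii) holds for polynomials and for splines with fixed knots, including natural cubic splines. It also holds for $S(x)=(x,s(x))$ with $s$ strictly convex. The choices $s(x)=x^2$, $e^x$ and $\log(1+e^x)$ give the normal prior, the gamma prior on a Poisson mean, and the beta prior on a success probability. The measure $\beta$ may be carried by a grid.

Let $\Y$ be the convex hull of the support of $\nu$, without those endpoints that are not atoms. For $y\in\Y$ the function $x\mapsto h_x(y)$ is bounded, so $p_m(y)$ is defined for every finite $m$. We count zeros inside an interval with multiplicity, and zeros at its endpoints once.

\begin{lemma}\label{lem:zeros}
Let $m\ne0$ have at most $j$ sign changes, and let $f(y)=\int e^{xy}m(dx)$ converge absolutely on an interval with non-empty interior. Then $f$ has at most $j$ zeros there.
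\end{lemma}
\begin{proof}
Let $z_1,z_2,\dots$ be the roots of $q$. Put $f_0=f$ and $f_l=f_{l-1}'-z_lf_{l-1}$. Rolle's theorem, applied to $e^{-z_ly}f_{l-1}(y)$, shows that each step loses at most one zero. We have $f_0\not\equiv0$. The last $f_l$ that is not identically zero is either an exponential or the transform of a non-zero multiple of $qm$. In both cases it has no zeros.
\end{proof}

\begin{lemma}\label{lem:match}
Let Assumption \ref{ass:model}(i) hold. Let $\T$ be a $(d+1)$-dimensional space of functions, continuous on $\Y$ and analytic inside it, whose non-zero members have at most $d$ zeros. Let $r$ be continuous with at most $d$ zeros, and let $p>0$. Then $\int (fr/p)\,d\nu$ cannot vanish for every $f\in\T$.
\end{lemma}
\begin{proof}
Take the points at which $r$ changes sign, and add points near $\sup\Y$ until there are $d$ distinct interior points. Some $f\in\T$ of unit norm vanishes at all of them. These zeros are simple and $f$ has no others. Hence, after changing the sign of $f$ if necessary, $fr\ge0$ to the left of the added points. Let the added points tend to $\sup\Y$. A subsequential limit gives $f\ne0$ in $\T$ with $fr\ge0$ on $\Y$.

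If all the integrals vanish, the measure $(r/p)\nu$ is carried by the at most $d$ zeros of this $f$. Evaluation at any $d+1$ points is injective on $\T$, so $\T$ interpolates arbitrary values at those zeros. Thus $(r/p)\nu=0$, and $r$ vanishes on the support of $\nu$. This is impossible.
\end{proof}

\begin{theorem}\label{thm:unique}
Let Assumption \ref{ass:model} hold and let $\theta_\star\in\Theta$. Then $\theta_\star$ is the only stationary point for $P_{\theta_\star}$. Moreover, the Fisher information matrix $\cI(\theta)$ of $(P_\theta)$ is positive definite for every $\theta\in\Theta$.
\end{theorem}
\begin{proof}
Let $\T_\theta:=\{p_{v\mu_\theta}:v\in\V\}$. Lemma \ref{lem:zeros}, applied to $e^{-\psi}v\mu_\theta$, shows that $\T_\theta$ satisfies the hypotheses of Lemma \ref{lem:match}. Since $E_\theta\{v(X)\mid Y=y\}=p_{v\mu_\theta}(y)/p_\theta(y)$, the point $\theta$ is stationary for $P$ exactly when
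\begin{equation}\label{eq:stationary}
\int (f/p_\theta)\,d(P-P_\theta)=0\qquad\forall f\in\T_\theta.
\end{equation}
If $\theta\ne\theta_\star$, then $\mu_{\theta_\star}-\mu_\theta=(e^v-1)\mu_\theta$ for a non-zero $v\in\V$, and $e^v-1$ has the sign of $v$. So $r=p_{\theta_\star}-p_\theta$ has at most $d$ zeros, and Lemma \ref{lem:match} rules out \eqref{eq:stationary}. Finally, every non-trivial linear combination of the scores equals $f/p_\theta$ for some non-zero $f\in\T_\theta$. Such a function cannot vanish on the support of $\nu$.
\end{proof}

The sign condition cannot be dropped. Take $d=1$ and Bernoulli observations. Let $\beta$ be uniform on three points with success probabilities $1/2,1/4,3/4$, at which $S$ equals $0,1,2$. Then $\theta\mapsto P_\theta(\{1\})$ has an interior minimum, which is stationary for every $P$.

\section{Non-asymptotic analysis of the likelihood and of EM}

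\subsection{A global gradient inequality}\label{sec:gradient}

Theorem \ref{thm:unique} transfers to $L_n$ on compact parameter sets by a uniform law of large numbers. To cover the whole parameter space we need a quantitative version that remains valid as the prior degenerates.

\begin{assumption}\label{ass:compact}
$\X$ is a compact interval and $\beta$ is finite, so that $\Theta=\R^d$.
\end{assumption}

Put $R:=\max_{x\in\X}|x|$. We write $\He$ for the Hellinger distance and $\chi^2(P\|P')$ for the chi-squared divergence. We compare data distributions through the weighted Wasserstein distance
\[
\W(P,P'):=\int e^{(2R+1)|y|}\,\big|P(-\infty,y]-P'(-\infty,y]\big|\,dy .
\]
Integration by parts gives
\begin{equation}\label{eq:dual}
\Big|\int\varphi\,d(P-P')\Big|\le\W(P,P')\quad\text{whenever}\quad|\varphi'(y)|\le e^{(2R+1)|y|}.
\end{equation}
Until the end of Corollary \ref{cor:oracle}, positive constants $c,C$ depend only on $(\nu,\X,d)$. Every probability measure $\mu$ on $\X$ satisfies
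\begin{equation}\label{eq:envelope}
ce^{-R|y|}\le p_\mu(y)\le Ce^{R|y|},\qquad|p_\mu'|\le Rp_\mu .
\end{equation}

Let $\cE$ be the set of smooth functions $f:\R\to\R$ such that
\begin{equation}\label{eq:class}
\prod_{j=1}^d\Big(\frac{d}{dy}-z_j\Big)f(y)=\pm\int e^{xy}\sigma(dx)
\end{equation}
for some $z_1,\dots,z_d\in\X$ and some finite measure $\sigma\ge0$ on $\X$. It contains $p_m$ whenever $m$ has at most $d$ sign changes. Indeed, roots of $q$ outside $\X$ can be discarded, and missing roots can be placed at an endpoint. Put
\[
[f]:=\max_{0\le j\le d}|f^{(j)}(0)|,\qquad|f|_\mu^2:=\int (f^2/p_\mu)\,d\nu .
\]

\begin{lemma}\label{lem:compact}
Let Assumptions \ref{ass:model} and \ref{ass:compact} hold. Every non-zero $f\in\cE$ has at most $d$ zeros and satisfies $|f(y)|+|f'(y)|\le C[f]e^{(R+1)|y|}$. The set $\{f\in\cE:[f]\le1\}$ is compact for locally uniform convergence of all derivatives. On $\cE$, the quantities $[f]$, $\int|f|d\nu$ and $|f|_\mu$ are comparable, uniformly over probability measures $\mu$ on $\X$.
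\end{lemma}
\begin{proof}
The proof of Lemma \ref{lem:zeros} used only the relation \eqref{eq:class}, so it gives the bound on zeros. Evaluating \eqref{eq:class} at $y=0$ gives $\sigma(\X)\le C[f]$. Now solve the $d$ first-order equations one after another, starting from $y=0$. This bounds $|f|+|f'|$ by $C[f](1+|y|)^de^{R|y|}$. It also shows that $f$ depends continuously on the $z_j$, on $\sigma$ in the weak topology, and on the initial values. Compactness follows.

By \eqref{eq:envelope} and dominated convergence, $\int|f|d\nu$ and $|f|_\mu$ are continuous on the compact set of pairs $(f,\mu)$ with $[f]=1$. They are positive there, since $\nu$ has more than $d$ support points.
\end{proof}

\begin{theorem}\label{thm:gradient}
Let Assumptions \ref{ass:model} and \ref{ass:compact} hold. There are $c,C>0$, depending only on $(\nu,\X,d)$, such that for all $\theta,\theta'\in\R^d$ and every distribution $P$,
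\begin{equation}\label{eq:gradient}
\big\langle\nabla L_P(\theta),\cI(\theta)^{-1}\nabla L_P(\theta)\big\rangle^{1/2}\ \ge\ c\,\chi^2(P_{\theta'}\|P_\theta)^{1/2}-C\,\W(P,P_{\theta'}).
\end{equation}
\end{theorem}
\begin{proof}
We claim that there is $c>0$ with the following property. For every $\mu$, every $(d+1)$-dimensional linear space $\T\subset\cE$ and every $r\in\cE$, the $|\cdot|_\mu$-orthogonal projection of $r$ on $\T$ has norm at least $c|r|_\mu$.

If not, take a sequence of triples $(\mu,\T,r)$ with $|r|_\mu=1$ and projections tending to zero. Choose an orthonormal basis of each $\T$. By Lemma \ref{lem:compact}, along a subsequence the measures, the functions $r$ and the bases converge, and so do all their inner products. The limiting basis is orthonormal, and its span lies in $\cE$ by compactness. The limiting $r\in\cE$ has unit norm and is orthogonal to this span. This contradicts Lemma \ref{lem:match} and proves the claim.

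The functions $f/p_\theta$, $f\in\T_\theta$, are the linear combinations of the scores and the constant function. Hence the left-hand side of \eqref{eq:gradient} equals
\[
\sup\Big\{\int(f/p_\theta)\,d(P-P_\theta):f\in\T_\theta,\ |f|_{\mu_\theta}\le1\Big\}.
\]
Apply the claim to $\T_\theta$ and $r=p_{\theta'}-p_\theta\in\cE$. It gives an admissible $f$ with $\int(f/p_\theta)\,d(P_{\theta'}-P_\theta)\ge c\,\chi^2(P_{\theta'}\|P_\theta)^{1/2}$. By Lemma \ref{lem:compact} and \eqref{eq:envelope}, $|(f/p_\theta)'|\le Ce^{(2R+1)|y|}$. So \eqref{eq:dual} bounds the effect of replacing $P_{\theta'}$ by $P$.
\end{proof}

Take $P=P_{\theta_\star}$ and $\theta'=\theta_\star$. Since $\chi^2\ge\KL$, \eqref{eq:gradient} is then a global Polyak--{\L}ojasiewicz inequality in the Fisher--Rao metric. For the sample likelihood it has the following consequence, in which the true prior need not belong to the model.

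\begin{corollary}\label{cor:oracle}
Let Assumptions \ref{ass:model} and \ref{ass:compact} hold, let $G$ be any probability measure on $\X$, and let $Y_1,\dots,Y_n$ be independent with law $P_G$. With $C=C(\nu,\X,d)$ and $\sup\emptyset=0$,
\[
E\Big\{\sup_{\theta:\,\nabla L_n(\theta)=0}\He(P_\theta,P_G)^2\Big\}\le C\Big\{\inf_{\theta'\in\R^d}\He(P_{\theta'},P_G)^2+\frac1n\Big\}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:envelope}, each exponential moment of $P_G$ is bounded uniformly in $G$. Minkowski's integral inequality and the variance of the empirical distribution function therefore give
\begin{equation}\label{eq:empirical}
E\{\W(P_n,P_G)^2\}\le C/n .
\end{equation}
By the Cauchy--Schwarz inequality, $\W(P_G,P_{\theta'})\le C\int e^{(2R+1)|y|}|p_G-p_{\theta'}|\,d\nu\le C\,\He(P_G,P_{\theta'})$. At a stationary $\theta$, \eqref{eq:gradient} yields $\He(P_\theta,P_{\theta'})\le C\,\W(P_n,P_{\theta'})$. The triangle inequality finishes the proof.
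\end{proof}

When the model is well specified, the root is unique. Let
\[
\varrho_\star:=1-\lambda_{\min}\{\nabla^2A(\theta_\star)^{-1}\cI(\theta_\star)\}
\]
be the largest fraction of missing information at $\theta_\star$. By Theorem \ref{thm:unique}, $\varrho_\star<1$.

\begin{proposition}\label{pr:local}
Let Assumptions \ref{ass:model} and \ref{ass:compact} hold, and fix $\theta_\star\in\R^d$ and $\varrho\in(\varrho_\star,1)$. There are $\varepsilon>0$ and a closed ball $\cB$ around $\theta_\star$, for the norm induced by $\nabla^2A(\theta_\star)$, with the following property. If $\W(P,P_{\theta_\star})\le\varepsilon$, then $L_P$ has exactly one stationary point $\hat\theta$ in $\R^d$, and it is the global maximizer. The EM map sends $\cB$ into its interior and is a $\varrho$-contraction on $\cB$.
\end{proposition}
\begin{proof}
The $y$-derivatives of $\log p_\theta(y)$, and of its first two $\theta$-derivatives, are posterior cumulants of bounded functions. So, by \eqref{eq:dual}, $L_P-L_{P_{\theta_\star}}$ and its first two derivatives are $O(\varepsilon)$ uniformly on $\R^d$. By \eqref{eq:ascent}, the population EM map has derivative $\mathrm{Id}-\nabla^2A(\theta_\star)^{-1}\cI(\theta_\star)$ at $\theta_\star$. Its operator norm is $\varrho_\star$. This gives the last assertion for small $\cB$ and $\varepsilon$, and hence a unique stationary point in $\cB$.

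Next, suppose that $\He(P_\theta,P_{\theta_\star})\to0$ along a sequence. Since $p_\theta-p_{\theta_\star}\in\cE$, Lemma \ref{lem:compact} gives $p_\theta\to p_{\theta_\star}$ on all of $\R$. Thus $\mu_\theta\to\mu_{\theta_\star}$ weakly, $\nabla A(\theta)\to\nabla A(\theta_\star)$, and $\theta\to\theta_\star$. So $\He(P_\theta,P_{\theta_\star})$ is bounded below outside $\cB$. For small $\varepsilon$, \eqref{eq:gradient} excludes stationary points there. Since $\KL\ge\He^2$, we also have $L_P(\theta)<L_P(\theta_\star)$ there.
\end{proof}

\subsection{EM algorithm}\label{sec:em}

A unique stationary point does not by itself give convergence. The superlevel sets of $L_P$ need not be compact, so EM could increase the likelihood forever while $\mu_k$ collapses onto a few atoms. We now exclude this for log-polynomial priors.

\begin{assumption}\label{ass:poly}
$\X$ is a compact interval of positive length, $S(x)=(x,x^2,\dots,x^d)$, and $\beta$ has a continuous positive density on $\X$.
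\end{assumption}

Assumptions \ref{ass:model} and \ref{ass:poly} are in force for the rest of Section \ref{sec:em}. We take $P$ with $\int e^{(2R+1)|y|}P(dy)<\infty$, and constants may now depend on $\beta$ and $P$. For a probability measure $\mu$ on $\X$, define
\[
\gamma_\mu(x):=\log\int\frac{h_x(y)}{p_\mu(y)}\,P(dy).
\]
By \eqref{eq:dual} and \eqref{eq:envelope}, for every $j$ the map $(\mu,P)\mapsto\gamma_\mu\in C^j(\X)$ is continuous, with the weak topology for $\mu$ and $\W$ for $P$. In particular, $\gamma_\mu$ is bounded in $C^j(\X)$ uniformly in $\mu$.

Write $\mu_k=e^{u_k}\beta$ with $u_k\in\V$, and set
\[
\gamma_k:=\gamma_{\mu_k},\qquad\Delta_k:=u_{k+1}-u_k,\qquad M_k:=\osc_\X u_k,\qquad\|\cdot\|_k:=\|\cdot\|_{L^2(\mu_k)},
\]
where $\osc$ denotes the maximum minus the minimum. Note that $M_k$ is a norm of $\theta_k$. The average posterior is $e^{\gamma_k}\mu_k$. It is equivalent to $\beta$, so the M-step has a unique solution \citep[Theorem 3.6]{Brown1986}. That solution is characterized by
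\begin{equation}\label{eq:projection}
\int v\,(\gamma_k-\Delta_k)\,\omega_k\,d\mu_k=0\quad\forall v\in\V,\qquad\omega_k:=\int_0^1e^{t\gamma_k+(1-t)\Delta_k}dt,
\end{equation}
because $(\gamma_k-\Delta_k)\omega_k=e^{\gamma_k}-e^{\Delta_k}$. Thus $\Delta_k$ is a weighted least-squares approximation of $\gamma_k$. The next lemma, proved in Appendix \ref{app:poly}, controls its accuracy.

\begin{lemma}\label{lem:poly}
Let $\mu=e^u\beta$ be a probability measure with $u\in\V$, and let $Q$ be its monic orthogonal polynomial of degree $d$. Then $(\osc_\X u)\,\|Q\|_{L^2(\mu)}\le C(\beta,\X,d)$.
\end{lemma}

\begin{lemma}\label{lem:step}
Along any EM sequence,
\[
\sup_k\max_\X|\Delta_k|<\infty,\qquad\sum_k\|\Delta_k\|_k^2<\infty,\qquad M_k\|\gamma_k-\Delta_k\|_k\le C .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:projection}, $\gamma_k-\Delta_k$ has at least $d+1$ distinct zeros. Otherwise some non-zero $v\in\V$ would share its sign. Hence $\Delta_k$ is a Lagrange interpolant of $\gamma_k$, and Newton's formula bounds it in terms of $\|\gamma_k\|_{C^d}$. It follows that $c\le\omega_k\le C$, and that
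\[
\KL(\mu_{k+1}\|\mu_k)=\int(\Delta_ke^{\Delta_k}-e^{\Delta_k}+1)\,d\mu_k\ge c\|\Delta_k\|_k^2 .
\]
Since $L_P$ is bounded, \eqref{eq:ascent} gives the second claim.

Let $v$ interpolate $\gamma_k$ at the $d$ roots of the polynomial $Q$ associated with $\mu_k$, all of which lie in $\X$. Then $|\gamma_k-v|\le C|Q|$. By \eqref{eq:projection}, $\|\gamma_k-\Delta_k\|_k\le C\|\gamma_k-v\|_k$, and Lemma \ref{lem:poly} gives the third claim.
\end{proof}

We next describe the measures on which a collapse could end. The \emph{order} $\kappa$ of a point $z\in\X$ is $2$ if $z$ is interior and $1$ if $z$ is an endpoint. We write $D_zf$ for $f''(z)/2$ in the first case, and for the inward derivative of $f$ at $z$ in the second.

\begin{definition}[Balanced and critical measures]
A finitely supported probability measure $\mu$ on $\X$ is \emph{balanced} if the orders of its atoms sum to at most $d$ and $\gamma_\mu$ vanishes at every atom. It is \emph{critical} if, in addition, $\gamma_\mu'$ vanishes at every interior atom.
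\end{definition}

At a critical measure, moving a little mass to any new location increases the likelihood.

\begin{lemma}\label{lem:critical}
Let $G$ be a probability measure on $\X$ with more than $d$ support points. There is $\varepsilon>0$ such that the following hold whenever $\W(P,P_G)\le\varepsilon$.
\begin{enumerate}
\item[(i)] At most one balanced measure has any given support.
\item[(ii)] If $\mu$ is critical, then $\gamma_\mu>0$ off its support, and $D_z\gamma_\mu>0$ at each atom $z$.
\item[(iii)] A critical measure close enough to a given critical measure $\mu$ has exactly one atom near each atom of $\mu$, of the same order, and has no other atoms.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\varepsilon$, $P$ has more than $d$ support points. By Lemma \ref{lem:zeros}, $\mu\mapsto\int\log p_\mu\,dP$ is then strictly concave on the measures carried by a given set of at most $d$ points. Being balanced is the first-order condition for a maximum over the weights, so (i) follows.

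We prove (ii) first for $P=P_G$. Let $\mu$ have atoms $z_i$ of orders $\kappa_i$, and let $j=\sum_i\kappa_i\le d$. On $\X$, the function $q(x)=\prod_i|x-z_i|^{\kappa_i}$ is a polynomial, and $q\,(G-\mu)=qG\ge0$. So $r=p_G-p_\mu$ has at most $j$ real zeros. The measure $(r/p_\mu)\nu$ is therefore non-zero and has at most $j$ sign changes. Now
\[
e^{\gamma_\mu(x)}-1=e^{-\psi(x)}\int e^{xy}\,\frac{r(y)}{p_\mu(y)}\,\nu(dy).
\]
By Lemma \ref{lem:zeros}, with the roles of $x$ and $y$ exchanged, this function has at most $j$ real zeros. The atoms already account for $j$. Hence, on $\X$, it equals $q$ times a continuous function without zeros. That function is positive, because $\int(e^{\gamma_\mu}-1)\,dG=\chi^2(P_G\|P_\mu)>0$.

Now suppose that (ii) holds for a pair $(\mu,P)$. Let $\mu'$ be critical for $P'$, with $(\mu',P')$ close to $(\mu,P)$. Then $\gamma_{\mu'}$ is close to $\gamma_\mu$ in $C^2$. So it is positive away from the $z_i$, strictly convex near the interior $z_i$, and has positive inward derivative near those $z_i$ that are endpoints. The measure $\mu'$ has an atom near each $z_i$, and criticality forces the description in (iii). It also follows that (ii) holds for $(\mu',P')$.

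Finally, if $P'\to P_G$, every weak limit of measures critical for $P'$ is critical for $P_G$. By compactness, (ii) holds for small $\varepsilon$, and (iii) follows as above.
\end{proof}

EM cannot use this ascent direction directly, because it must remain in the parametric family. The next result shows that it escapes all the same.

\begin{proposition}\label{pr:escape}
Let $G$ and $\varepsilon$ be as in Lemma \ref{lem:critical}, and let $\W(P,P_G)\le\varepsilon$. Then every EM sequence has a bounded subsequence.
\end{proposition}

The proof is in Appendix \ref{app:escape}. Assuming that $M_k\to\infty$, we rescale time and the log-density by the same large factor. In the limit, $\mu_k$ sits at a critical measure, and a weighted geometric mean of the curvatures of its peaks decreases at a rate bounded away from zero. Since the curvatures must remain positive, this is a contradiction.

\begin{theorem}\label{thm:global}
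Let Assumptions \ref{ass:model} and \ref{ass:poly} hold, and let $G$ be a probability measure on $\X$ with more than $d$ support points. There is $\varepsilon>0$ such that, if $\W(P,P_G)\le\varepsilon$, then Algorithm \ref{alg:em} converges to a stationary point of $L_P$ from every $\theta_0\in\R^d$. For an independent sample from $P_G$, the distribution $P_n$ meets this condition with probability at least $1-C/n$, where $C$ does not depend on $n$.
\end{theorem}
\begin{proof}
By Proposition \ref{pr:escape} there is a limit point $\theta_\infty$. By \eqref{eq:ascent} and continuity of the EM map, it is stationary. We conclude by the usual {\L}ojasiewicz argument \citep{Absil2005}.

Since $S$ is bounded, $L_P$ is real analytic. Put $\delta_k=L_P(\theta_\infty)-L_P(\theta_k)\ge0$. While $\theta_k$ is near $\theta_\infty$, the {\L}ojasiewicz inequality gives $\|\nabla L_P(\theta_k)\|\ge c\,\delta_k^\alpha$ for some $\alpha\in(0,1)$. The steps are bounded, so \eqref{eq:ascent} gives $\delta_k-\delta_{k+1}\ge c\,\|\nabla L_P(\theta_k)\|\,\|\theta_{k+1}-\theta_k\|$. Hence
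\[
\|\theta_{k+1}-\theta_k\|\le C(\delta_k^{1-\alpha}-\delta_{k+1}^{1-\alpha}).
\]
Summing shows that once the sequence is close enough to $\theta_\infty$, it stays nearby and has finite length. The probability bound follows from \eqref{eq:empirical}.
\end{proof}

The limit obeys the oracle inequality of Corollary \ref{cor:oracle}, whatever the initial value. In the well-specified case we also obtain a rate.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{ass:model} and \ref{ass:poly} hold, let $Y_1,\dots,Y_n$ be independent with law $P_{\theta_\star}$, and let $\varrho\in(\varrho_\star,1)$. With probability at least $1-C/n$, the maximum likelihood estimate $\hat\theta$ exists, it is the only stationary point of $L_n$, and
\[
\|\theta_k-\hat\theta\|\le K(\theta_0)\,\varrho^k\qquad\forall\,\theta_0\in\R^d,\ k\ge0 .
\]
The constant $C$ and the locally bounded function $K$ depend on neither $n$ nor the data.
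\end{corollary}
\begin{proof}
Take $\varepsilon$ small enough for Proposition \ref{pr:local} and Theorem \ref{thm:global}. The set $\mathcal P=\{P:\W(P,P_{\theta_\star})\le\varepsilon\}$ is tight, and it is weakly closed by Fatou's lemma. The EM map is jointly continuous in $(P,\theta)$ for the weak topology, since the integrand in \eqref{eq:fisher} is bounded and continuous.

Fix a compact $\Theta_0\subset\R^d$. The sets $\{(P,\theta_0):\theta_k\in\operatorname{int}\cB\}$ are open, increase with $k$, and cover the compact set $\mathcal P\times\Theta_0$. So one of them covers it. The earlier iterates are uniformly bounded, and from then on the contraction applies. Use \eqref{eq:empirical} for the probability.
\end{proof}

In particular, $O(\log n)$ iterations bring any fixed initial value within $n^{-1/2}$ of $\hat\theta$. The threshold $\varrho_\star$ is the limit of the spectral radius of the EM map at $\hat\theta$, so the global rate matches the classical local one.

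\subsection{Normal random effects}

The most common prior in \eqref{eq:model} is the normal distribution on $\X=\R$, with $S(x)=(x,x^2)$ and $\beta$ Lebesgue measure. Binomial observations then give the logistic-normal model, and Poisson observations give the Poisson-lognormal model. Other finitely supported $\nu$ include the total score in a Rasch model with known item difficulties.

\begin{theorem}\label{thm:normal}
Let the prior be normal with unknown mean and variance. Suppose that the observations are Poisson, or that $\nu$ has finite support with at least three points. Let $Y_1,\dots,Y_n$ be independent with law $P_{\theta_\star}$, let $\varrho\in(\varrho_\star,1)$, and let $\Theta_0\subset\Theta$ be compact. There is a constant $K$ such that, with probability tending to one, $L_n$ has a unique maximizer $\hat\theta$ and
\[
\|\theta_k-\hat\theta\|\le K\varrho^k\qquad\forall\,\theta_0\in\Theta_0,\ k\ge0 .
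\]
\end{theorem}

The proof is in Appendix \ref{app:normal}. Here the only possible collapse is onto a single atom, and overdispersion prevents it.

\subsection{The extended log-Sobolev inequality}

We now return to the inequality used by \citet{Caprio2025a}. For $x=(x_1,\dots,x_n)$, let $\ell(\theta,x)$ be the complete log-likelihood and let $\pi_\theta$ be the posterior on $\X^n$. For a differentiable density $q$ on $\X^n$ with finite second moments, the free energy $F$, its infimum $F_\star$ and the relative Fisher information satisfy
\[
F(\theta,q)-F_\star=n\{L_n(\hat\theta)-L_n(\theta)\}+\KL(q\|\pi_\theta),\qquad I(q\|\pi_\theta)=\int\Big\|\nabla_x\log\frac{q}{\pi_\theta}\Big\|^2dq .
\]

\begin{theorem}\label{thm:xlsi}
In the setting of Corollary \ref{cor:rate} or Theorem \ref{thm:normal}, let $\Theta_0\subset\Theta$ be compact and let $\beta$ have a smooth density. There is $\lambda>0$, independent of $n$, such that with probability tending to one,
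\begin{equation}\label{eq:xlsi}
2\lambda\{F(\theta,q)-F_\star\}\le\frac1n\Big\|\int\nabla_\theta\ell(\theta,x)\,q(dx)\Big\|^2+I(q\|\pi_\theta)
\end{equation}
for all $\theta\in\Theta_0$ and all such $q$.
\end{theorem}
\begin{proof}
We use a two-scale argument in the manner of \citet{Grunewald2009}. The function $L_n$ and its first two derivatives converge in probability, uniformly on compact sets. The population gradient vanishes only at $\theta_\star$, where the Hessian is $-\cI(\theta_\star)$. Hence, with probability tending to one,
\begin{equation}\label{eq:pl}
L_n(\hat\theta)-L_n(\theta)\le C\min\{1,\|\nabla L_n(\theta)\|^2\}\qquad\forall\theta\in\Theta_0 .
\end{equation}

Each one-dimensional posterior satisfies a log-Sobolev inequality, uniformly in $y$ and $\theta\in\Theta_0$. For a normal prior this follows from the Bakry--\'Emery criterion. For compact $\X$, the posterior is a bounded perturbation of the strongly log-concave density proportional to $e^{xy-x^2/2}$ on $\X$. By tensorization \citep[Chapter 5]{Bakry2014} and the theorem of \citet{Otto2000},
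\[
\KL(q\|\pi_\theta)\le C\,I(q\|\pi_\theta),\qquad W_2(q,\pi_\theta)^2\le C\,\KL(q\|\pi_\theta),
\]
where $W_2$ is the quadratic Wasserstein distance.

If $\KL(q\|\pi_\theta)>n$, then \eqref{eq:xlsi} follows at once from \eqref{eq:pl}. Otherwise, use an optimal coupling, the bound $\|S'(x)\|\le C(1+|x|)$, and $\int\|x\|^2d\pi_\theta\le Cn$. In the normal case the last bound follows from \eqref{eq:fisher}. These give
\[
\Big\|\int\nabla_\theta\ell\,dq-n\nabla L_n(\theta)\Big\|=\Big\|\int\sum_iS(x_i)\,d(q-\pi_\theta)\Big\|\le C\{n\,\KL(q\|\pi_\theta)\}^{1/2}.
\]
Substituting this into \eqref{eq:pl} proves \eqref{eq:xlsi}.
\end{proof}

Removing the factor $1/n$ weakens \eqref{eq:xlsi} to the inequality in its original form. Some restriction on $\theta$ is necessary. If $q=\pi_\theta$ and $\mu_\theta$ approaches a point mass with suboptimal likelihood, the right-hand side tends to zero and the left-hand side does not. This is why Proposition \ref{pr:escape} is needed in addition to a functional inequality.

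\section{Discussion}

For the models studied here, global convergence of EM comes from a matching of dimensions. Two priors in a $d$-parameter family cross at most $d$ times, and the observation kernel cannot add crossings. A spurious stationary point would need $d+1$ of them. Heavy noise can make the rate $\varrho_\star$ close to one, but it creates no new stationary points of the population likelihood.

The results have several limitations. The counting argument uses the order of the real line, so it does not cover multivariate latent variables. It also requires a common kernel, which excludes unequal cluster sizes, unequal noise variances and unknown regression coefficients. The constant in Theorem \ref{thm:gradient} and the function $K$ in Corollary \ref{cor:rate} come from compactness. We have not determined how they grow with $d$ or with $\|\theta_0\|$.

For spline priors and priors on a grid, all results of Section \ref{sec:gradient} apply. In particular, under the conditions of Proposition \ref{pr:local}, every EM sequence with a bounded subsequence converges to $\hat\theta$. We have not excluded collapse for those families, because Appendices \ref{app:poly} and \ref{app:escape} use both the polynomial structure and the density of $\beta$. Finally, Theorem \ref{thm:xlsi} supplies the functional inequality needed to analyse Langevin versions of EM in these models. A complete analysis would also have to keep their parameter iterates in a compact set.

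\appendix

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Put $M=\osc_\X u$ and assume that $M>0$. Constants depend only on $(\beta,\X,d)$. We first show that a point drawn from $\mu$ nearly maximizes $u$ on every interval containing it.

\begin{lemma}\label{lem:phi}
There is $\phi:\X\to[1,\infty]$ with $\int\phi^2d\mu\le C$ such that, for every interval $B\subset\X$ and every $x\in B$,
\begin{equation}\label{eq:nearmax}
\sup_Bu-u(x)\le C+\phi(x)+\log(2+\osc_Bu).
\end{equation}
\end{lemma}
\begin{proof}
Markov's inequality for polynomials gives $|u'|\le d^2\osc_Bu/|B|$ on $B$. So $u\ge\sup_Bu-1$ on a subinterval of length $c|B|/(1+\osc_Bu)$. Since $\mu(B)\le1$,
\begin{equation}\label{eq:mass}
|B|\,e^{\sup_Bu}\le C(1+\osc_Bu).
\end{equation}
Split $\X$ into at most $d$ intervals on which $u$ is monotone. Split each of these into cells, the $j$th cell being the part where $u$ lies below its supremum on that interval by an amount in $[j,j+1)$. Applying \eqref{eq:mass} to the union of cells $0,\dots,j$ shows that cell $j$ has mass at most $C(j+2)e^{-j}$.

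Let $B_x$ be the cell containing $x$, and put $\phi(x)=1-\log\mu(B_x)$. Since $t(1-\log t)^2\le C\sqrt t$ on $(0,1]$, summing over cells gives $\int\phi^2d\mu\le C$. To obtain \eqref{eq:nearmax}, apply \eqref{eq:mass} to $B\cup B_x$ and use $\mu(B_x)\le C|B_x|e^{u(x)}$.
\end{proof}

\begin{lemma}\label{lem:points}
For any distinct $x_0,\dots,x_d\in\X$ there is $j$ such that $M\prod_{i\ne j}|x_j-x_i|\le C\phi(x_j)$.
\end{lemma}
\begin{proof}
If not, there is a sequence of polynomials $u$ and of points along which
\begin{equation}\label{eq:contra}
\phi(x_j)=o\Big(M\prod_{i\ne j}|x_j-x_i|\Big)\qquad\text{for every }j .
\end{equation}
We pass to subsequences freely, and $\gtrsim$ hides a positive factor that is constant along the sequence. Given a sequence of closed intervals $B\subset\X$, map $B$ affinely onto $[0,1]$ and let $\bar u_B$ be the limit of $(u-\max_Bu)/\osc_Bu$. This is a non-constant polynomial.

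Call a pair $(B,\cJ)$ \emph{crowded} if $\cJ\subset\{0,\dots,d\}$, $x_j\in B$ for $j\in\cJ$, and
\begin{equation}\label{eq:crowded}
\deg\bar u_B<|\cJ|,\qquad\osc_Bu\gtrsim M|B|^{|\cJ|-1}\prod_{i\notin\cJ}|x_j-x_i|\quad\forall j\in\cJ .
\end{equation}
The pair $(\X,\{0,\dots,d\})$ is crowded. We show that every crowded pair produces another.

By \eqref{eq:contra} and \eqref{eq:crowded}, $\osc_Bu/\phi(x_j)\to\infty$ for $j\in\cJ$. Then \eqref{eq:nearmax} shows that each rescaled $x_j$, $j\in\cJ$, converges to a zero of $\bar u_B$. Since $\deg\bar u_B<|\cJ|$, there is a zero whose multiplicity $m$ is smaller than the number of points converging to it. Let $\cJ'$ index these points and let $B'$ be their convex hull. Then $|\cJ'|>m\ge1$ and $t:=|B'|/|B|\to0$.

On $B'$, the quantity $|B|^l|u^{(l)}|/\osc_Bu$ is bounded for all $l\ge1$, and is bounded away from zero for $l=m$. Consider $u$ in the rescaled variable of $B'$. Its coefficient of degree $m$ has exact order $t^m\osc_Bu$, and the higher coefficients are of smaller order. The oscillation of a polynomial on $[0,1]$ is comparable to its largest non-constant coefficient. Therefore
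\[
\deg\bar u_{B'}\le m<|\cJ'|,\qquad\osc_{B'}u\gtrsim t^m\osc_Bu\ge t^{|\cJ'|-1}\osc_Bu .
\]
Since $|x_j-x_i|\le|B|$ for $i,j\in\cJ$, the pair $(B',\cJ')$ is crowded.

From the second step on, the two endpoints of $B$ are among the points and converge to different zeros. So $|\cJ|$ decreases strictly at every such step. But it always remains at least $2$, a contradiction.
\end{proof}

Let $\Van$ denote the Vandermonde determinant. By Lemma \ref{lem:points},
\[
M^2\Van(x_0,\dots,x_d)^2\le C\sum_{j=0}^d\phi(x_j)^2\Van\{(x_i)_{i\ne j}\}^2 .
\]
Integrate with respect to $\mu^{\otimes(d+1)}$ and use Lemma \ref{lem:phi}. The result then follows from Heine's formula \citep[Section 2.2]{Szego1975},
\[
\int Q^2d\mu=\frac{\int\Van^2d\mu^{\otimes(d+1)}}{(d+1)\int\Van^2d\mu^{\otimes d}} .\tag*{\qed}
\]

\section{Proof of Proposition \ref{pr:escape}}\label{app:escape}

Suppose that $M_k\to\infty$. By Lemma \ref{lem:step}, $\|\gamma_k\|_k\to0$, and $\mu_{k+1}-\mu_k\to0$ in total variation.

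\subsection{A rescaled limit}

There are arbitrarily large indices $k_0$ such that $M_k\ge M_{k_0}$ for all $k\ge k_0$. For these, put
\[
N:=M_{k_0},\qquad k(s):=k_0+\lfloor sN\rfloor\quad(s\ge0).
\]
All limits below are taken along a subsequence of such $k_0$, so that $N\to\infty$.

The increments $\Delta_k$ are bounded, and \eqref{eq:mass} gives $-C\le\max u_k\le C+\log(1+M_k)$. By the Arzel\`a--Ascoli theorem, $u_{k(s)}/N$ converges locally uniformly in $s$ to a Lipschitz path $U_s\in\V$. It satisfies
\[
\max_\X U_s=0,\qquad\osc_\X U_s\ge1 .
\]
Moreover, $s\mapsto\Delta_{k(s)}$ converges to $\dot U_s:=\partial_sU_s$ weakly in $L^2$ of every bounded interval.

If $s'\to s$ as $N\to\infty$, every weak limit of $\mu_{k(s')}$ is carried by the zeros of $U_s$. Interior zeros of $U_s$ are at least double, and $\|\gamma_k\|_k\to0$, so every such limit is balanced. By Lemma \ref{lem:critical}(i), there are only finitely many possible limits for a given $s$. Surround them by small balls at positive distance from each other. For $s'$ near $s$ and $N$ large, $\mu_{k(s')}$ lies in the union of these balls. It cannot pass from one ball to another, since consecutive iterates are close.

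The paths $s\mapsto\mu_{k(s)}$ are therefore asymptotically equicontinuous. Along a subsequence they converge, locally uniformly, to a weakly continuous path $\bar\mu_s$ of balanced measures. Write $\bar\gamma_s:=\gamma_{\bar\mu_s}$.

\subsection{The limiting measures are critical}

Fix $s$, and let $z$ be an atom of $\bar\mu_s$ with weight $w$ and order $\kappa$. Put $a=-D_zU_s\ge0$ and let $\alpha>a$. On a small closed neighbourhood $J$ of $z$, and for large $N$, we have $|u_{k(s)}^{(\kappa)}|\le\kappa\alpha N$. The maximizer of $u_{k(s)}$ on $J$ tends to $z$, and it is a critical point if $\kappa=2$. Expanding around this maximizer and using $\mu_{k(s)}(J)\le1$, we see that the density of $\mu_{k(s)}$ on $J$ is at most $C(\alpha N)^{1/\kappa}$.

If $|f^{(l)}|\ge b$ on $J$, where $l\in\{1,2\}$, then $\{x\in J:|f(x)|\le\eta\}$ has length at most $C(\eta/b)^{1/l}$. Choose $\eta=c\,b\,w^l(\alpha N)^{-l/\kappa}$, so that this set has mass at most $w/4$. Since $J$ has mass at least $w/2$, we obtain
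\begin{equation}\label{eq:sublevel}
\liminf_{N\to\infty}\,(\alpha N)^{l/\kappa}\|f_N\|_{k(s)}\ge c\,w^3|f^{(l)}(z)|\qquad\text{whenever }f_N\to f\text{ in }C^2(\X).
\end{equation}

By Lemma \ref{lem:step},
\[
\int_0^\infty N\|\Delta_{k(s)}\|_{k(s)}^2\,ds=\sum_{k\ge k_0}\|\Delta_k\|_k^2\to0 .
\]
Thus, along a further subsequence, almost every $s$ satisfies
\begin{equation}\label{eq:good}
N\|\Delta_{k(s)}\|^2_{k(s)}\to0,\qquad N\|\gamma_{k(s)}-\Delta_{k(s)}\|_{k(s)}\le C,\qquad N\|\gamma_{k(s)}\|^2_{k(s)}\to0 .
\end{equation}
The second statement uses $M_{k(s)}\ge N$, and the third follows from the first two. Call such an $s$ \emph{good}.

For good $s$, \eqref{eq:sublevel} with $l=1$ and $\kappa=2$ shows that $\bar\gamma_s'$ vanishes at the interior atoms. So $\bar\mu_s$ is critical for good $s$, and by continuity for all $s$. By Lemma \ref{lem:critical}(iii),
\[
\bar\mu_s=\sum_iw_i(s)\,\delta_{z_i(s)},
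\]
where the number of atoms and their orders $\kappa_i$ are constant, and $w_i>0$ and $z_i$ are continuous. Write $D_i=D_{z_i(s)}$ and $a_i(s)=-D_iU_s\ge0$.

\subsection{The velocity of the limit}

\begin{lemma}\label{lem:velocity}
For almost every $s$, the polynomial $\Delta=\dot U_s$ has the following properties.
\begin{enumerate}
\item[(a)] $\Delta(z_i)=0$ for all $i$, and $\Delta'(z_i)=0$ if $\kappa_i=2$.
\item[(b)] $|D_i\Delta-D_i\bar\gamma_s|\le Ca_i/w_i^3$ for all $i$.
\item[(c)] If all $a_i>0$, then $\sum_i w_i(D_i\Delta-D_i\bar\gamma_s)/(\kappa_ia_i)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $s$, these conditions define a closed convex subset of $\V$. By Mazur's lemma it suffices to verify them for every subsequential limit $\Delta$ of $\Delta_{k(s)}$ at a good $s$. We drop the index $k(s)$ from $u$, $\mu$ and $\omega$, and put $e_N=\gamma_{k(s)}-\Delta_{k(s)}$.

Property (a) follows from the first limit in \eqref{eq:good} and from \eqref{eq:sublevel} with $l=1$. For (b), apply \eqref{eq:sublevel} to $e_N$ with $l=\kappa_i$, and let $\alpha\downarrow a_i$.

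For (c) we use Laplace's method in \eqref{eq:projection}. Take small disjoint neighbourhoods $J_i$ of the $z_i$, and let $\hat z_i$ maximize $u$ on $J_i$. If $z_i$ is an endpoint, then $\hat z_i=z_i$ for large $N$. On $J_i$ put $\xi=N^{1/\kappa_i}(x-\hat z_i)$. Then $u(\hat z_i)-u(x)$ converges to $a_i|\xi|^{\kappa_i}$ for fixed $\xi$, and it lies between two positive multiples of $|\xi|^{\kappa_i}$ throughout $J_i$. Under $\mu(\cdot\mid J_i)$, the variable $\xi$ therefore converges in law, with all its moments. In the limit, $Z_i:=a_i|\xi|^{\kappa_i}$ has the gamma law with mean and variance $1/\kappa_i$, and $\xi$ is symmetric if $\kappa_i=2$.

Taylor's formula on $J_i$ gives
\[
Ne_N(x)=c_0+c_1\xi+\{D_i\bar\gamma_s-D_i\Delta+o(1)\}\,|\xi|^{\kappa_i},
\]
where $c_1=0$ if $\kappa_i=1$. The term $o(1)$ is bounded and tends to zero for fixed $\xi$. The numbers $c_0$ and $c_1$ depend on $N$, but are bounded because $Ne_N$ is bounded in $L^2(\mu)$. Also $\omega$ is bounded and tends to $1$ for fixed $\xi$, since $\Delta(z_i)=\bar\gamma_s(z_i)=0$.

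We have $u(\hat z_i)=O(\log N)$. So there is $r\in\V$, with coefficients $O(\log N)$, such that $r(\hat z_i)=u(\hat z_i)-1/\kappa_i$ for all $i$. Take $v=u-r$ in \eqref{eq:projection}. On $J_i$, $v$ converges to $1/\kappa_i-Z_i$ and is bounded by a fixed polynomial in $|\xi|$. This limit is centred, and it is even in $\xi$ if $\kappa_i=2$. Hence
\[
\int_{J_i}v\,Ne_N\,\omega\,d\mu\ \to\ \frac{w_i\,(D_i\Delta-D_i\bar\gamma_s)}{\kappa_ia_i}.
\]

It remains to treat $J_0=\X\setminus\bigcup_iJ_i$. By Lemma \ref{lem:critical}(ii), $\bar\gamma_s$ is bounded below on $J_0$ by a positive constant. So \eqref{eq:good} gives $\mu(J_0)=o(1/N)$. Splitting according to whether $u<-\log N$, we obtain
\[
\int_{J_0}v^2d\mu\le C(\log N)^2\{\mu(J_0)+1/N\}\to0 .
\]
By the Cauchy--Schwarz inequality, $J_0$ contributes nothing in the limit. Since the full integral vanishes, (c) follows.
\end{proof}

\subsection{Conclusion}

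We first show that $a_i(s)>0$ for all $i$ and $s$. Suppose that $a_i(s_0)=0$, and put $z=z_i(s_0)$. By (b), Lemma \ref{lem:critical}(ii) and continuity, there are $c,\delta>0$ such that $D_i\dot U_s\ge c$ for almost every $s\in[s_0,s_0+\delta]$. The polynomials $\dot U_s$ are uniformly bounded. After reducing $\delta$, (a) and Taylor's formula therefore give
\[
\dot U_s(z)\ge\tfrac c2\,|z-z_i(s)|^{\kappa_i}.
\]
But $U_{s_0}(z)=0$ and $U_s\le0$, so $z_i(s)=z$ on $[s_0,s_0+\delta]$. Integrating $D_z\dot U_s\ge c$ now gives $a_i(s_0+\delta)<0$, which is impossible.

Each interior $z_i(s)$ is thus a non-degenerate critical point of $U_s$, and is locally Lipschitz in $s$. Differentiating $U_s'\{z_i(s)\}=0$ and using (a) gives $\dot z_i=0$. So the atoms do not move. By Lemma \ref{lem:critical}(i), $\bar\mu_s$ is constant, and so is $\bar\gamma:=\bar\gamma_s$. In particular, $\dot a_i=-D_i\dot U_s$.

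Let $t_i$ be proportional to $w_i/\kappa_i$ with $\sum_it_i=1$, and put $\bar a=\prod_ia_i^{t_i}$. By (c) and the inequality of arithmetic and geometric means, for almost every $s$,
\[
\frac{d\bar a}{ds}=-\bar a\sum_it_i\frac{D_i\bar\gamma}{a_i}\le-\min_iD_i\bar\gamma<0 .
\]
The function $\bar a$ is locally Lipschitz and positive on $[0,\infty)$, so this is a contradiction.\qed

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

Parametrize the prior by its mean $b$ and variance $\tau$, allowing $\tau=0$. Write $L=L_{P_{\theta_\star}}$.

\emph{Regularity.} We have $\partial_\tau p=\frac12\partial_b^2p$. Locally uniformly in $(b,\tau)\in\R\times[0,\infty)$, the functions $|\log p(y)|$ and $|\partial_b^jp(y)|/p(y)$ are bounded by polynomials in $|y|$. This is immediate when $\nu$ has finite support.

In the Poisson case, the bound on $\log p$ follows from Jensen's inequality and $\log h_x(y)\le y\log y$. The ratio is at most $C\,E\{(1+y+e^X)^j\mid Y=y\}$. The prior density decreases on $(b,\infty)$. So, given $X>b$, the posterior law of $e^X$ is stochastically smaller than the law with density proportional to $t^{y-1}e^{-t}$ on $(e^b,\infty)$. The $j$th moment of that law is at most $C(1+y)^j$.

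The law $P_{\theta_\star}$ has moments of all orders. Hence $L$ is $C^2$ up to $\tau=0$, and $L_n\to L$ in probability, with two derivatives, uniformly on compact sets.

\emph{Coercivity.} Let $y_1$ be an atom of $\nu$ inside $\Y$. Then $h_x(y_1)\to0$ as $|x|\to\infty$, so $p(y_1)\to0$ as $|b|+\tau\to\infty$. Also
\begin{equation}\label{eq:coercive}
L_P(b,\tau)\le P(\{y_1\})\log p(y_1)+\int_{y\ne y_1}\sup_x\log h_x(y)\,P(dy).
\end{equation}
Thus the superlevel sets of $L$ are compact in $\R\times[0,\infty)$.

\emph{The boundary.} The function $L(b,0)=b\,E(Y)-\psi(b)$ is strictly concave. Let $b_\circ$ be its maximizer, and put $r=p_{\theta_\star}-h_{b_\circ}$. The measure $r\nu$ annihilates $1$ and $y$. The function $r/h_{b_\circ}$ is strictly convex, so $r\nu\ne0$. It follows that $r$ has two zeros $y'<y''$ and has the sign of $(y-y')(y-y'')$. This gives the overdispersion property of \citet{Shaked1980}:
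\[
2\,\partial_\tau L(b_\circ,0)=\operatorname{var}(Y)-\psi''(b_\circ)=\int(y-y')(y-y'')\,r\,d\nu>0 .
\]

\emph{Population EM.} In these coordinates, Algorithm \ref{alg:em} reads
\[
b_{k+1}=b_k+\tau_k\,\partial_bL,\qquad\tau_{k+1}=\tau_k+\tau_k^2\{2\,\partial_\tau L-(\partial_bL)^2\},
\]
with derivatives evaluated at $(b_k,\tau_k)$. The iterates stay in a compact subset of $\R\times[0,\infty)$, and $\tau_k>0$.

Suppose that $\tau_k\to0$. Then $1/\tau_k$ has bounded increments, so $\sum_k\tau_k=\infty$. By \eqref{eq:ascent} and $\KL(\mu_{k+1}\|\mu_k)\ge(b_{k+1}-b_k)^2/(2\tau_k)$, we have $\sum_k\tau_k(\partial_bL)^2<\infty$. Hence $(b_\circ,0)$ is a limit point. All limit points have $\tau=0$ and the same likelihood, so the whole sequence converges to $(b_\circ,0)$. But then $\tau_k$ is eventually increasing, a contradiction.

There is therefore a limit point with $\tau>0$. It is stationary, so it equals $\theta_\star$ by Theorem \ref{thm:unique}. As in Proposition \ref{pr:local}, the EM map is a contraction, with constant smaller than $\varrho$, on a ball $\cB$ around $\theta_\star$. Thus population EM converges to $\theta_\star$ from every point of $\Theta$. By compactness, there is $k_1$ such that $\theta_{k_1}\in\operatorname{int}\cB$ for all $\theta_0\in\Theta_0$.

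\emph{Sample EM.} The sample EM map converges in probability to the population map, in $C^1$ on compact subsets of $\Theta$. With probability tending to one, its $k_1$th iterate maps $\Theta_0$ into $\cB$, the earlier iterates stay in a fixed compact set, and it is a $\varrho$-contraction of $\cB$. Let $\hat\theta$ be its fixed point in $\cB$.

By Lemma \ref{lem:zeros}, $\theta_\star$ is the unique maximizer of $L$ on $\R\times[0,\infty)$. Uniform convergence on compact sets and \eqref{eq:coercive} show that, with probability tending to one, $L_n$ attains its supremum and does so only inside $\cB$. Its maximizer is therefore $\hat\theta$.\qed

\end{document}
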